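\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,sort,comma,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{SW_{\mathrm{OPT}}}
\newcommand{\RP}{SW_{\mathrm{RP}}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Smoothed and Average-case Approximation Ratios of Random Priority: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one-sided matching with $n$ agents, $n$ items and unit-range valuations, the worst-case approximation ratio of \emph{random priority} is $\Theta(\sqrt n)$. Deng, Gao and Zhang proved that its \emph{smoothed approximation ratio} is bounded independently of $n$. In their model each agent keeps one value $0$ and one value $1$, and the other values receive independent Gaussian noise of relative size $\sigma$, conditioned to stay in $[0,1]$. We give a short, self-contained proof of this theorem. It bounds the expected reciprocal of a single agent's utility and then applies the inequality between the arithmetic and harmonic means. The resulting bound, $4\sqrt e\,\max\{1,1/\sigma\}$, holds for every $n\ge2$ and has a smaller constant than the original asymptotic one. When the other values are instead independent and uniform on $[0,1]$, the same calculation recovers their average-case bound $1+e$ and shows that the ratio is $1+O(\log n/n)$.
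\end{abstract}

\section{Introduction}

In the one-sided matching problem, $n$ items are to be distributed among $n$ agents, one each, without payments. The \emph{random priority} mechanism lines the agents up in a uniformly random order, and each in turn takes her favorite remaining item. It is truthful and easy to run. Its worst case is poor, however: for unit-range valuations, the optimal social welfare can exceed that of random priority by a factor of $\Theta(\sqrt n)$ \citep{FFZ,ASZ}.

\citet{DGZ17} showed that such instances do not survive noise. Their main theorem says that, after a Gaussian perturbation of size $\sigma$, the expected ratio of the two welfares is polynomial in $1/\sigma$ and does not grow with $n$. Their proof gives the bound $2e^{3/2}\max\{1,1/\sigma\}$ as $n\to\infty$.

The quantity in question is the expectation of a ratio, so a lower bound on the expected welfare does not by itself suffice. Rare instances of small welfare must be controlled too. The arguments in \citep{DGZ17,GZ} do this through a lower-tail estimate for the sum of all $n^2$ values. This leads to the question we address:

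\vspace{2mm}
\emph{Can the smoothed bound be obtained by looking at one agent at a time, with no concentration estimate at all?}
\vspace{2mm}

\subsection{Our contribution}

It can. In the unit-range models of \citep{DGZ17}, recalled in Section~\ref{sec:prelim}, we prove the following for every $n\ge2$.
\begin{itemize}
\item For every $\sigma>0$, the smoothed approximation ratio of random priority is at most $4\sqrt e\,\max\{1,1/\sigma\}$ (Theorem~\ref{thm:smoothed}). As $4\sqrt e<2e^{3/2}$, this contains the main theorem of \citep{DGZ17} together with its explicit bound.
\item For independent uniform values, the average-case approximation ratio is at most $7/2<1+e$, and it is $1+O(\log n/n)$ (Theorem~\ref{thm:average}).
\end{itemize}

The idea is this. A perturbed value falls below $x$ with probability $O(x)$, which just fails to give its reciprocal a finite mean. The better of \emph{two} independent values falls below $x$ with probability $O(x^2)$, so its reciprocal does have a finite mean. Every agent but the last two is offered at least two items besides the one she values at $0$. Finally, the reciprocal of an average is at most the average of the reciprocals, so these bounds for single agents pass directly to the welfare.

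\subsection{Related work}

Smoothed analysis is due to \citet{ST}. The proof of the smoothed bound in \citep{DGZ17} begins with a stochastic dominance property of the random order, which shows that the welfare is at least $1/n$ times the sum of all values. It then bounds the volume of the set of instances with welfare below a threshold $n^c$, using the Irwin--Hall distribution and Stirling's formula. This volume is compared with the Gaussian normalizing constant, and $c$ is tuned separately in two regimes. The $O(\sqrt n)$ worst-case theorem handles the instances below the threshold, as well as a third regime of small $\sigma$.

The closest later argument we know is that of \citet{GZ}. Their Theorem~4 gives a constant ratio for independent values whose means sum to $\Omega(n^2)$ and whose variances sum to $\omega(n)$, and so offers a second route for fixed $\sigma$. For uniform values they obtain the asymptotic bound $2$. They retain the dominance inequality, a threshold and the worst-case theorem, and estimate the tail by the Berry--Esseen theorem. Our proof needs none of these four ingredients, nor any substitute tail bound for a sum. The journal article \citep{DGZ22} treats both the smoothed ratio and independent values. We have seen only its abstract, and our comparison is with the texts of \citep{DGZ17,GZ}.

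The tools we use are classical. Exposing a random matrix one row at a time is the standard way to analyze greedy assignment; see \citet{Kur} and, more recently, \citep{MS,LT}. Describing a perturbation only through an upper bound on its density follows \citet{BV}. Our Lemma~\ref{lem:entry} is a one-dimensional form of the normalizing-constant estimates in \citep[Lemmas 2 and 4]{DGZ17}, and we prove it in full. The asymptotic optimality of serial dictatorships in large random markets is also a known phenomenon; \citet{CT} establish it for the distribution of utilities in a different model. What we add is the observation that applying the row-by-row argument to \emph{reciprocal} utilities bounds the expected ratio directly.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ agents and $n$ items. An instance is a matrix $\mathrm A=[a_{ij}]\in[0,1]^{n\times n}$, where $a_{ij}$ is the value of agent $i$ for item $j$. Valuations are \emph{unit-range}. As in \citep{DGZ17}, each row has exactly two \emph{preset} entries, a $0$ and a $1$. We call the other $n-2$ entries of the row \emph{free}.

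The social welfare of a matching is the sum of the agents' values for their items. Its maximum is denoted by $\OPT(\mathrm A)$. Its average over the $n!$ orderings used by random priority is denoted by $\RP(\mathrm A)$. Agents break ties by item index; in the random models below, ties have probability zero. No value exceeds $1$, and the first agent to choose obtains $1$, so
\begin{equation}\label{eq:trivial}
1\le \RP(\mathrm A)\le\OPT(\mathrm A)\le n .
\end{equation}

\subsection{Smoothed and average-case approximation ratios}

We use the property-preserving perturbation of \citep[Section 3]{DGZ17}. Let $\sigma>0$ and $s=\sigma\|\mathrm A\|$, where $\|\cdot\|$ is an entrywise $p$-norm with $1\le p\le\infty$. Some entry of $\mathrm A$ equals $1$, so $s\ge\sigma$. The perturbed instance $\mathrm B=[b_{ij}]$ is obtained by keeping the preset entries, adding independent $\mathrm N(0,s^2)$ noise to the free entries, and conditioning on all entries lying in $[0,1]$. This is a product measure conditioned on a product set. Hence the entries of $\mathrm B$ are independent, and a free entry has density
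\begin{equation}\label{eq:density}
\frac{g(y)}{\int_0^1 g(z)\,dz}\quad (0\le y\le 1),\qquad\text{where } g(y)=e^{-(y-a_{ij})^2/(2s^2)} .
\end{equation}
The \emph{smoothed approximation ratio} of random priority is
\[
r_{\text{smoothed}}=\sup_{\mathrm A}\ \E\left[\frac{\OPT(\mathrm B)}{\RP(\mathrm B)}\right].
\]
The \emph{average-case approximation ratio} $r_{\text{average}}$ is the same expectation when the free entries of $\mathrm B$ are independent and uniform on $[0,1]$. Our bounds hold for every placement of the preset entries, and therefore also for a random placement.

\section{Smoothed Analysis}\label{sec:smoothed}

\begin{theorem}\label{thm:smoothed}
For every $n\ge2$, every $\sigma>0$ and every unit-range instance $\mathrm A$, the perturbed instance $\mathrm B$ satisfies
\[
\E\left[\frac{\OPT(\mathrm B)}{\RP(\mathrm B)}\right]\le 4\phi,\qquad\text{where }\phi=\frac{\sqrt e}{\min\{1,\sigma\|\mathrm A\|\}} .
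\]
In particular, $r_{\mathrm{smoothed}}\le 4\sqrt e\,\max\{1,1/\sigma\}$.
\end{theorem}

We first consider a single entry.

\begin{lemma}\label{lem:entry}
Every entry $b_{ij}$ other than a preset $0$ satisfies $\Pr[b_{ij}<x]\le\phi x$ for all $x>0$.
\end{lemma}

\begin{proof}
For a preset $1$ this holds because $\phi\ge1$. For a free entry, the function $g$ in \eqref{eq:density} is at most $1$ everywhere. It is at least $e^{-1/2}$ on $[a_{ij}-s,a_{ij}+s]\cap[0,1]$, an interval of length at least $\min\{1,s\}$. So the density \eqref{eq:density} is at most $\phi$.
\end{proof}

Next we consider a single agent. For an ordering $\pi$ and $0\le k\le n-1$, let $v_{\pi,k}$ be the value obtained in $\mathrm B$ by the agent who chooses when $k+1$ items remain.

\begin{lemma}\label{lem:agent}
For every ordering $\pi$ and every $2\le k\le n-1$,
\[
\E\left[\frac1{v_{\pi,k}}\right]\le\phi+\frac{\phi}{k-1}\le2\phi .
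\]
\end{lemma}

\begin{proof}
Condition on the rows of the earlier agents. This determines the $k+1$ remaining items and does not affect the distribution of the current agent's row. At least $k$ of her values for these items are not her preset $0$. They are independent, and $v_{\pi,k}<x$ forces all of them to be below $x$. By Lemma~\ref{lem:entry}, $\Pr[v_{\pi,k}<x]\le(\phi x)^k$, conditionally and hence unconditionally. Therefore
\[
\E\left[\frac1{v_{\pi,k}}\right]=\int_0^\infty\Pr\left[v_{\pi,k}<\frac1t\right]dt
\le\phi+\int_\phi^\infty\Big(\frac\phi t\Big)^k dt=\phi+\frac\phi{k-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
For $n\le3$ the ratio is at most $3$ by \eqref{eq:trivial}, so let $n\ge4$. Write $\avg$ for the average over all orderings $\pi$ and all $k\in\{2,\dots,n-1\}$. Ignoring the last two agents of each ordering gives $\RP(\mathrm B)\ge(n-2)\avg v_{\pi,k}$. By $\OPT(\mathrm B)\le n$ and the inequality between the arithmetic and harmonic means,
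\begin{equation}\label{eq:means}
\frac{\OPT(\mathrm B)}{\RP(\mathrm B)}\le\frac n{n-2}\cdot\frac1{\avg v_{\pi,k}}\le\frac n{n-2}\,\avg\frac1{v_{\pi,k}} .
\end{equation}
By Lemma~\ref{lem:agent}, the right-hand side has expectation at most $\frac{n}{n-2}\cdot2\phi\le4\phi$.
\end{proof}

\section{Average-case Analysis}\label{sec:average}

The second theorem of \citep{DGZ17} follows from the same calculation. Write $H_m=1+\frac12+\dots+\frac1m$.

\begin{theorem}\label{thm:average}
Let the free entries be independent and uniform on $[0,1]$. Then $r_{\mathrm{average}}\le7/2<1+e$ for every $n\ge2$. Moreover, for $n\ge4$,
\[
1\le r_{\mathrm{average}}\le\frac n{n-2}\left(1+\frac{H_{n-2}}{n-2}\right)=1+O\!\left(\frac{\log n}n\right).
\]
\end{theorem}

\begin{proof}
For $n\le 3$ use \eqref{eq:trivial}. Uniform entries satisfy the conclusion of Lemma~\ref{lem:entry} with $\phi=1$. The proof of Lemma~\ref{lem:agent} used only that conclusion and independence, so $\E[1/v_{\pi,k}]\le1+1/(k-1)$. For $n\ge4$, taking expectations in \eqref{eq:means} gives the displayed bound. Both of its factors decrease with $n$, and at $n=4$ their product is $7/2$.
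\end{proof}

\section{Conclusion and Discussion}

The constant smoothed ratio of random priority comes from a property of each single turn: the agent takes the best of several independent values, none of which is likely to be very small, apart from her preset $0$. We close with three by-products. None of them is used above.

\paragraph{The order need not be random.} Lemma~\ref{lem:agent} holds for each ordering separately. Averaging only over $k$ in \eqref{eq:means} proves both theorems for serial dictatorship with any ordering fixed before the random values are drawn.

\paragraph{For fixed $\sigma$, the smoothed ratio tends to $1$.} Put $\phi_0=\sqrt e\max\{1,1/\sigma\}$ and $\delta=e^{-1/(2\sigma^2)}$. The density \eqref{eq:density} lies between $\delta$ and $\phi_0$. So for $t>1$, any entry other than a preset $0$ is below $1/t$ with probability at most
\[
q(t)=\min\{\phi_0/t,\ 1-\delta(1-1/t)\}<1 .
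\]
The proof of Lemma~\ref{lem:agent} now gives $\E[1/v_{\pi,k}]\le c_k:=1+\int_1^\infty q(t)^k\,dt$, a bound independent of $n$, $\pi$ and $\mathrm A$. For $k\ge2$ we have $q(t)^k\le(\phi_0/t)^2$, so $c_k$ is finite and tends to $1$ by dominated convergence. The average of $c_2,\dots,c_{n-1}$ then tends to $1$ as well, and \eqref{eq:means} shows that $r_{\text{smoothed}}\to1$ as $n\to\infty$.

\paragraph{The dependence on $\sigma$.} \citet[Theorem 3]{ASZ} prove that $\RP\ge\OPT^2/(en)$ for all values in $[0,1]$. They break ties at random, which makes no difference here. Equivalently, $\OPT/\RP\le\sqrt{en/\RP}$. The proof of Theorem~\ref{thm:smoothed} in fact shows $\E[n/\RP(\mathrm B)]\le4\phi$. Combining the two by Jensen's inequality gives, for every $n\ge2$,
\[
r_{\text{smoothed}}\le2e^{3/4}\max\{1,1/\sqrt\sigma\}.
\]
We do not determine the exact order of the ratio when $\sigma$ tends to $0$ with $n$.

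\end{document}
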